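\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GA}{\mathcal{G_A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\begin{document}
\title{Short Proofs for the Majorize-Minimize-Mean Algorithm and the Sample Mean of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain's Majorize-Minimize-Mean (MMM) Algorithm averages unlabeled graphs by repeatedly aligning them with their current average. Its convergence has been proved by showing descent of the Fr\'echet function through a majorizing function. We give a proof that needs neither function: an update that changes the average makes it longer, and there are only finitely many averages. We also give short self-contained proofs of Jain's results on existence, consistency, and midpoints. His uniqueness criterion fails with the printed constant $1/2$. We prove it with the constant $1/4$, which is best possible.
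\end{abstract}

\tableofcontents

\section{Introduction}

Much of statistics begins with an average. Graphs with unlabeled nodes cannot be averaged entry by entry, because no correspondence between their nodes is given. One therefore follows Fr\'echet \cite{Frechet} and calls a graph a mean of $X_1,\dots,X_n$ if it minimizes
\[
F_n(Z)=\frac1n\sum_{i=1}^n\delta^2(X_i,Z)
\]
for a distance $\delta$ between graphs. For the graph edit kernel metric, Jain \cite{Jain} addressed six questions about this definition:
\begin{enumerate}
\itemsep0em
\item[(P1)] Is there a mean?
\item[(P2)] When is there only one?
\item[(P3)] Do sample means approach population means?
\item[(P4)] Does a mean algorithm reach a graph that meets the necessary condition of optimality?
\item[(P5)] Do any two graphs have a midpoint?
\item[(P6)] Are their midpoints the same as their means?
\end{enumerate}
We take as the main theorem his answer to (P4), the convergence of the MMM-Algorithm \cite[Theorem~3.7]{Jain}. Since he presents the six answers as one contribution, we treat the others as well. There are thus two kinds of results:
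\begin{enumerate}
\item \emph{Theory}: We prove the existence and consistency theorem for all exponents $p\ge1$ from Minkowski's inequality and the scalar law of large numbers. We also prove the midpoint theorem and a corrected uniqueness criterion. No result on Fr\'echet means or on the geometry of graph spaces is assumed.
\item \emph{Algorithms}: We prove the main theorem, for every initialization and every way of breaking ties, from the single inequality
\[
\norm{\bM_{k+1}}^2\ \ge\ \norm{\bM_k}^2+\norm{\bM_{k+1}-\bM_k}^2
\]
between successive averages. This proof is independent of all other results in the paper.
\end{enumerate}
Section~\ref{sec:spaces} fixes the setting, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs, that of the main theorem in Section~\ref{pf:main}.

\subsection{Related Work}

\paragraph*{Theory.}
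The necessary condition of optimality is \cite[Theorem~3.1]{Jain}, and we keep its argument. Strong laws for Fr\'echet means go back to Ziezold \cite{Ziezold} and to Bhattacharya and Patrangenaru \cite{BP}. For graphs, both Jain and Kolaczyk et al.\ \cite{Kolaczyk} obtain consistency by quoting the general theorem in \cite{BB}. Evans and Jaffe \cite{EJ} and Sch\"otz \cite{Schoetz} prove more general laws than the one needed here. Our proof follows the classical route through uniform convergence. It is short because it works with the $p$-th root of the Fr\'echet function. That root is the Wasserstein distance to a point mass, a known point of view \cite{EJ,LL}.

Kolaczyk et al.\ \cite[Theorem~4.5]{Kolaczyk} prove a uniqueness criterion for concentrated distributions of networks. Our uniqueness proof adapts two arguments for finite samples from Mixon, Needham, and Willey \cite[Proposition~2.7, Theorem~3.9]{MNW}, and adds the equality cases needed for distributions on a closed cone. Uniqueness for almost all samples of any size, and its proof by polynomials, are theirs \cite[Theorem~2.3]{MNW}. Our counterexample with two nodes is built on their Example~2.4.

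\paragraph*{Algorithms.}
Jain's convergence proof applies Zangwill's theorem \cite{Zangwill}. For this he constructs a majorizing function, derives strict descent of $F_n$, and shows that the update is a closed point-to-set map.

The simplest earlier proof we know is due to Devilliers, Pennec, and Allassonni\`ere \cite[Proposition~1]{DPA}; see also \cite[Proposition~2.7]{DATP}. They call the iteration max-max and show that it terminates for every finite group of linear isometries. Finite termination is therefore not new. Their proof introduces an auxiliary function of a point and a tuple of alignments, and obtains descent of $F_n$ by minimizing it in each variable. Finiteness of the set of averages then makes the values of $F_n$ stabilize. Finally, uniqueness of the Euclidean least-squares solution carries this from the values back to the iterates. Calissano, Feragen, and Vantini \cite{CFV} study the iteration as Align All and Compute, and Schultz and Jain \cite{SJ} prove termination of its analogue for time series.

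Of the steps in \cite{DPA}, we keep only the finiteness of the set of averages. The auxiliary function, the descent of $F_n$, and the return from values to iterates are replaced by the expansion of one square. Their proof is already short, so the saving over it is much smaller than the saving over \cite{Jain}. The inequality we use appears in the analysis of iterated linear optimization by Felzenszwalb, Klivans, and Paul \cite[proof of Theorem~1]{FKP}, who also note termination on polytopes. Our contribution is to observe that the MMM-Algorithm is such an iteration, so that the inequality can be read directly from its alignment step.

\section{Graph Edit Kernel Spaces}\label{sec:spaces}

\paragraph*{Attributed Graphs and Matrix Representations.}
As in \cite{Jain}, attributes lie in $\R^d$, non-edges have attribute zero, and all graphs are padded to a common order $N\ge2$ by isolated nodes of attribute zero. Numbering the nodes turns a graph into a matrix in the Euclidean space $\mathcal X=(\R^d)^{N\times N}$, with the node attributes on the diagonal. For undirected graphs, take the subspace of symmetric matrices.

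Renumberings form a finite group $\Gamma$ of linear isometries of $\mathcal X$. A graph is an orbit $X=[\bX]$, its elements $\bX\in X$ are its \emph{representations}, and $\GA$ is the set of all graphs.

\paragraph*{Optimal Alignments.}
A representation $\bX\in X$ is \emph{optimally aligned} with a matrix $\bM$ if no element of $X$ is closer to $\bM$. All elements of $X$ have the same norm, so this says exactly that
\begin{equation}\label{eq:aligned}
\inner{\bX,\bM}\ \ge\ \inner{\bX',\bM}\qquad\text{for all }\bX'\in X.
\end{equation}

\paragraph*{The Metric.}
The graph edit kernel metric is
\[
\delta(X,Y)=\min\{\norm{\bX-\bY}:\bX\in X,\ \bY\in Y\}.
\]
Either representation may be held fixed in this minimum. Aligning two graphs with one representation of a third gives the triangle inequality. Write $\B(Z,r)$ for the closed ball in $\GA$ with center $Z$ and radius $r$. The map $\bX\mapsto[\bX]$ is continuous and sends closed balls onto closed balls. Hence every $\B(Z,r)$ is compact, and the countably many graphs with rational attributes are dense.

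\section{Fr\'echet Functions on Graphs}\label{sec:results}

Let $Q$ be a Borel probability measure on $\GA$, let $X_1,\dots,X_n$ be a sample, and let $p\ge1$. The Fr\'echet functions are
\[
F(Z)=\int\delta^p(X,Z)\,dQ(X),\qquad F_n(Z)=\frac1n\sum_{i=1}^n\delta^p(X_i,Z).
\]
Their minimizers form the \emph{mean sets} $\mathcal F_Q$ and $\mathcal F_n$. Their infima are the \emph{variations} $V_Q$ and $V_n$. The factor $1/n$ is absent in \cite{Jain}. It does not affect minimizers, but is needed for $V_n$ to estimate $V_Q$. Except in Theorem~\ref{thm:consistency}, we take $p=2$.

\subsection{Necessary Conditions of Optimality}

Call a graph $M=[\bM]$ \emph{stationary} if
\begin{equation}\label{eq:stationary}
\bM=\frac1n\sum_{i=1}^n\bX_i\qquad\text{for some $\bX_i\in X_i$ optimally aligned with $\bM$.}
\end{equation}
Applying $\Gamma$ shows that if one representation of $M$ has this form, then all do.

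\begin{theorem}[{\cite[Theorem~3.1]{Jain}}]\label{thm:necessary}
Every local minimizer of $F_n$ is stationary.
\end{theorem}
\proof Section~\ref{pf:necessary}. \qed

\subsection{Existence and Consistency}

The next theorem answers (P1) and (P3). Its second part is strong consistency in the sense of \cite{BP}.

\begin{theorem}[{\cite[Theorem~3.2]{Jain}}]\label{thm:consistency}
Let $p\ge1$, let $F$ be finite, and let $X_1,X_2,\dots$ be independent with law $Q$.
\begin{enumerate}
\itemsep0em
\item The sets $\mathcal F_Q$ and $\mathcal F_n$ are non-empty and compact.
\item Almost surely, $\max_{M\in\mathcal F_n}\delta(M,\mathcal F_Q)\to0$.
\item Almost surely, $V_n\to V_Q$.
\end{enumerate}
\end{theorem}
\proof Section~\ref{pf:consistency}. \qed

\subsection{Sufficient Conditions for Uniqueness}

A graph $Z=[\bZ]$ is \emph{asymmetric} if only the identity of $\Gamma$ fixes $\bZ$. Its \emph{degree of asymmetry} $\chi(Z)$ is then the least distance between two distinct representations. For all other graphs, $\chi(Z)=0$. The cone over a ball is
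\[
\mathcal C(Z,r)=\{[\lambda\bX]:\lambda\ge0,\ [\bX]\in\B(Z,r)\}.
\]

\begin{theorem}\label{thm:unique}
Suppose that $F$ is finite and that $Q$ is concentrated on $\mathcal C(Z,\chi(Z)/4)$ for some graph $Z$. Then $Q$ has exactly one mean. In particular, so does every sample contained in this cone.
\end{theorem}
\proof Section~\ref{pf:unique}. \qed

\medskip
Theorems 3.3 and 3.5(2) of the preprint \cite{Jain} have the radius $\chi(Z)/2$, although its Figure~3 suggests that $\chi(Z)/4$ was intended. No constant above $1/4$ works for all orders $N$.

\begin{proposition}\label{prop:sharp}
For every $c>1/4$ there is a graph space with a ball $\B(Z,c\,\chi(Z))$ containing two graphs that have more than one sample mean. For $c=1/2$, order $N=2$ suffices.
\end{proposition}
\proof Section~\ref{pf:sharp}. \qed

\medskip
Such samples are exceptional. The following statement includes Proposition~3.4 and Theorem~3.5(1) of \cite{Jain}. It refers to Lebesgue measure on representations.

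\begin{proposition}[{cf.\ \cite[Theorem~2.3]{MNW}}]\label{prop:generic}
Almost every graph is asymmetric. For each $n$, almost every sample of size $n$ has exactly one mean.
\end{proposition}
\proof Section~\ref{pf:generic}. \qed

\subsection{Existence of Midpoints}

A \emph{midpoint} of $X$ and $Y$ is a graph at distance $\delta(X,Y)/2$ from both.

\begin{proposition}[{\cite[Corollary~3.6]{Jain}}]\label{prop:midpoint}
If $\bY\in Y$ is optimally aligned with $\bX\in X$, then $[(\bX+\bY)/2]$ is a midpoint of $X$ and $Y$. The midpoints of $X$ and $Y$ are exactly their sample means.
\end{proposition}
\proof Section~\ref{pf:midpoint}. \qed

\subsection{Majorize-Minimize-Mean Algorithm}

The algorithm starts from any matrix $\bM_0$ and performs two steps for $k=0,1,2,\dots$
\begin{quote}
\emph{Step 1.} For each $i$, choose $\bX_i^{k}\in X_i$ optimally aligned with $\bM_k$.

\emph{Step 2.} Put $\bM_{k+1}=\frac1n\sum_{i=1}^n\bX_i^{k}$.
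\end{quote}
Ties in Step 1 may be broken arbitrarily, and differently in each round. Write $M_k=[\bM_k]$. Parts 1 and 2 below are the assertions of \cite[Theorem~3.7]{Jain}.

\begin{theorem}[Main theorem]\label{thm:main}
Every sequence $(\bM_k)$ produced by the MMM-Algorithm is eventually constant, and its final value represents a stationary graph. In particular:
\begin{enumerate}
\itemsep0em
\item Every subsequential limit of $(M_k)$ satisfies the necessary condition \eqref{eq:stationary}.
\item The values $F_n(M_k)$ converge.
\end{enumerate}
\end{theorem}
\proof Section~\ref{pf:main}. \qed

\section{Conclusion}\label{sec:conclusion}

Renumbering nodes preserves the norm of a matrix, so optimal alignment maximizes an inner product. As a result, the MMM-Algorithm can only move its average away from the origin, and this alone forces it to stop. Existence and consistency follow from the triangle inequality in $L^p$ and the law of large numbers. Apart from the example in Proposition~\ref{prop:sharp}, all proofs apply unchanged to any finite group of linear isometries of a Euclidean space.

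\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:necessary}}\label{pf:necessary}

Let $[\bM]$ be a local minimizer, and choose $\bX_i\in X_i$ optimally aligned with $\bM$. The quadratic $\bZ\mapsto\frac1n\sum_i\norm{\bX_i-\bZ}^2$ is at least $F_n([\bZ])$, with equality at $\bM$. So it also has a local minimum at $\bM$. The vanishing of its gradient there is \eqref{eq:stationary}. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{pf:consistency}

Put $\varphi=F^{1/p}$ and $\varphi_n=F_n^{1/p}$. Their values at $Z$ are the $L^p$ norms of $\delta(\cdot,Z)$ under $Q$ and under the empirical measure. By the triangle and Minkowski inequalities, each $\psi\in\{\varphi,\varphi_1,\varphi_2,\dots\}$ satisfies
\begin{equation}\label{eq:root}
|\psi(Y)-\psi(Z)|\ \le\ \delta(Y,Z)\ \le\ \psi(Y)+\psi(Z).
\end{equation}
Thus $\psi$ is continuous, and $\psi>\psi(0)$ outside the compact ball $\B(0,2\psi(0))$. Its minimizers therefore form a non-empty compact subset of that ball. This proves part 1.

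By the strong law of large numbers, almost surely $\varphi_n\to\varphi$ at every rational graph. Fix such an outcome. Since $\varphi_n(0)$ is bounded, one compact ball $\B$ contains $\mathcal F_Q$ and all $\mathcal F_n$. Let $\eta_n=\max_{\B}|\varphi_n-\varphi|$. For any $\varepsilon>0$, finitely many $\varepsilon$-balls with rational centers cover $\B$, so \eqref{eq:root} gives $\limsup\eta_n\le2\varepsilon$. Hence $\eta_n\to0$.

Now $|\min\varphi_n-\min\varphi|\le\eta_n$, which proves part 3. It also follows that $\varphi\le\min\varphi+2\eta_n$ on $\mathcal F_n$. On the compact set $\{Z\in\B:\delta(Z,\mathcal F_Q)\ge\varepsilon\}$, the function $\varphi-\min\varphi$ has a positive lower bound. So $\mathcal F_n$ avoids this set for large $n$, which proves part 2. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{pf:unique}

Fix $\bZ\in Z$, let $r=\chi(Z)/4$, and put $\mathcal K=\{\lambda\bX:\lambda\ge0,\ \norm{\bX-\bZ}\le r\}$. We claim that for $\bX,\bX'\in\mathcal K$ and $\gamma\in\Gamma$,
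\begin{equation}\label{eq:cone}
\inner{\gamma\bX,\bX'}<\inner{\bX,\bX'}\qquad\text{unless $\gamma\bX=\bX$ or $\bX'=\bm 0$.}
\end{equation}
Take a counterexample. Both matrices are non-zero, so we may scale them to lie within $r$ of $\bZ$. Then $\norm{\gamma\bX-\bX'}\le\norm{\bX-\bX'}\le2r$. If $r=0$, this gives $\gamma\bX=\bX$, which was excluded. So $Z$ is asymmetric, and
\[
4r\le\norm{\bZ-\gamma\bZ}\le\norm{\bZ-\bX'}+\norm{\bX'-\gamma\bX}+\norm{\gamma\bX-\gamma\bZ}\le r+2r+r.
\]
Equality holds throughout. Hence $\bX'$ and $\gamma\bX$ lie on the open segment from $\bZ$ to $\gamma\bZ$, and so $\bX'$ and $\bX$ are shorter than $\bZ$. But equality also forces $\norm{\bX-\bX'}=2r$, and so $\bZ=(\bX+\bX')/2$. This contradiction proves \eqref{eq:cone}.

Let $[\bM]$ be a mean, which exists by Theorem~\ref{thm:consistency}. For a random graph with law $Q$, choose a representation $\bX\in\mathcal K$ and a representation $\bY$ optimally aligned with $\bM$. Taking the lexicographically first candidates makes these choices measurable. Put $\bm\mu=\E\bX$, $\bm\nu=\E\bY$, and $s=\E\norm{\bX}^2=\E\norm{\bY}^2=F(0)$. Then
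\[
s-\norm{\bm\nu}^2+\norm{\bM-\bm\nu}^2=F([\bM])\le F([\bm\mu])\le s-\norm{\bm\mu}^2.
\]
For an independent copy $(\bX',\bY')$ of $(\bX,\bY)$, \eqref{eq:cone} gives $\inner{\bY,\bY'}\le\inner{\bX,\bX'}$. Taking expectations gives $\norm{\bm\nu}^2\le\norm{\bm\mu}^2$. Together with the display, this forces $\bM=\bm\nu$ and $\inner{\bY,\bY'}=\inner{\bX,\bX'}$ almost surely.

If $\bX=\bm 0$ almost surely, then $\bM=\bm\mu=\bm 0$. Otherwise, by Fubini's theorem, we can fix values $\bX'\in\mathcal K\setminus\{\bm 0\}$ and $\bY'=\gamma\bX'$ such that $\inner{\gamma^{-1}\bY,\bX'}=\inner{\bX,\bX'}$ almost surely. By \eqref{eq:cone}, $\bY=\gamma\bX$ almost surely, so $\bM=\gamma\bm\mu$. In both cases the mean is $[\bm\mu]$, which does not depend on $\bM$. For a sample, let $Q$ be its empirical measure. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

Take attributes in $\R^2=\mathbb C$, and fix $t=\pi/(2N)$ and $w>2\sqrt N$. Let $\bU_\theta$ be the matrix of the directed cycle on $\mathbb Z/N\mathbb Z$ in which node $j$ has attribute $e^{\mathrm i(\theta+4tj)}$ and each edge $(j,j+1)$ has attribute $w$. Then
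\[
\norm{\bU_\theta-\bU_{\theta'}}=2\sqrt N\,\bigl|\sin\tfrac{\theta-\theta'}{2}\bigr|.
\]
Rotations of the cycle shift $\theta$ by multiples of $4t$. Any other renumbering moves an edge to a non-edge, and so gives a matrix at distance at least $w$ from every $\bU_{\theta'}$. Therefore $Z=[\bU_0]$ has $\chi(Z)=2\sqrt N\sin 2t$. The graphs $X=[\bU_t]$ and $Y=[\bU_{-t}]$ lie within $c_N\chi(Z)$ of $Z$, where $c_N=\sin(t/2)/\sin 2t$. We have $c_2=\sin(\pi/8)<1/2$ and $c_N\to1/4$.

Both $\bU_{-t}$ and $\bU_{3t}$ represent $Y$ and are optimally aligned with $\bU_t$. By Proposition~\ref{prop:midpoint}, averaging either with $\bU_t$ gives a sample mean of $X$ and $Y$. The node attributes of these means are $e^{4\mathrm itj}\cos t$ and $e^{\mathrm i(2t+4tj)}\cos t$. Only the first list contains a positive real number, so the means differ. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}\label{pf:generic}

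The matrices fixed by some $\gamma\ne\mathrm{id}$ form a finite union of proper subspaces. This proves the first assertion.

Let $\bX_i\in X_i$, and let $\bP$ range over the averages $\frac1n\sum_i\gamma_i\bX_i$ with $\gamma_i\in\Gamma$. Expanding squares gives
\[
F_n([\bZ])=F_n(0)+\min_{\bP}\bigl(\norm{\bZ-\bP}^2-\norm{\bP}^2\bigr).
\]
So the sample means are the graphs represented by the longest averages, and we may take $\gamma_1=\mathrm{id}$. As a polynomial in $(\bX_1,\dots,\bX_n)$, the squared length of such an average determines every $\gamma_i$ through the term $\inner{\bX_1,\gamma_i\bX_i}$. Finitely many distinct polynomials take distinct values outside a null set, and there only one of these averages is longest. \qed

\subsection{Proof of Proposition~\ref{prop:midpoint}}\label{pf:midpoint}

Let $D=\delta(X,Y)$. The graph $[(\bX+\bY)/2]$ is within $D/2$ of both $X$ and $Y$, so it is a midpoint by the triangle inequality. For any $Z$, the distances $a=\delta(X,Z)$ and $b=\delta(Y,Z)$ satisfy
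\[
4F_2(Z)=(a+b)^2+(a-b)^2\ge D^2.
\]
Equality holds exactly when $a=b=D/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $k\ge1$. By \eqref{eq:aligned}, $\inner{\bX_i^{k}-\bX_i^{k-1},\bM_k}\ge0$ for each $i$. Averaging over $i$ gives $\inner{\bM_{k+1}-\bM_k,\bM_k}\ge0$, that is,
\[
\norm{\bM_{k+1}}^2\ \ge\ \norm{\bM_k}^2+\norm{\bM_{k+1}-\bM_k}^2.
\]
So the average becomes strictly longer whenever it changes. There are only finitely many averages of representations of $X_1,\dots,X_n$. Hence $\bM_{k+1}=\bM_k$ for all large $k$, and this equation is \eqref{eq:stationary}. Parts 1 and 2 follow because the sequence is eventually constant. \qed

\end{document}
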